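\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Aut}{\mathbb{P}}
\newcommand{\fun}[1]{\mathsf{#1}}
\newcommand{\terms}{\mathsf{terms}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\NL}{\textsc{NL}}
\newcommand{\PT}{\textsc{PTime}}
\newcommand{\PS}{\textsc{PSpace}}
\newcommand{\ET}{\textsc{ExpTime}}
\newcommand{\EET}{\textsc{2ExpTime}}

\title{Path Queries under Linear and Guarded Existential Rules:\\
A Short Proof with Word Automata}
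\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ontology-mediated query answering, a query must hold in all models of a database and an ontology. Baget, Bienvenu, Mugnier and Thomazo determined the complexity of this task for two-way regular path queries (RPQs) and their conjunctions (CRPQs), when the ontology consists of constant-free linear or guarded existential rules. We give a short proof of their classification, covering data complexity and combined complexity with bounded and unbounded arity. We name the elements of a universal model by words, in such a way that a finite automaton reading two names in parallel recognizes when a path connects them. A CRPQ then becomes a non-emptiness test for a product of word automata. All the upper bounds follow from this test, without using any earlier algorithm for query answering. They hold for rules with several head atoms, which confirms the conjecture of Baget et al.\ that the guarded, bounded-arity case stays in \ET\ for such rules. The lower bounds follow from known hardness results and a shortened version of their reduction.
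\end{abstract}

\section{Introduction}

In \emph{ontology-mediated query answering}, a database comes with a logical theory of its domain, and an answer counts only if it holds in every model of both. The theory is often written with \emph{existential rules}, that is, Horn rules whose conclusions may assert the existence of new individuals. Reasoning with arbitrary rules of this kind is undecidable. It becomes decidable for \emph{guarded} rules, where one premise mentions the variables of all the others \citep{CGK13}, and in particular for \emph{linear} rules, which have a single premise.

On the query side, graph-shaped data calls for navigation. A \emph{regular path query} (RPQ) asks whether two individuals are joined by a path that spells a word of a regular language. A \emph{conjunctive regular path query} (CRPQ) combines several such conditions with ordinary atoms and existential quantifiers. Throughout the paper, paths may traverse edges in both directions. The following example shows the two difficulties that rules create.

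\begin{example}[Running Example]\label{ex:run}
Take the fact $\fun{emp}(a)$ and a linear rule giving every employee a boss:
\[
\fun{emp}(x)\rightarrow\exists y.\ \fun{boss}(x,y)\wedge\fun{emp}(y).
\]
The query $(\fun{boss}\cdot\fun{boss}^-)(a,a)$ is entailed, by a path that leaves the data and comes back. The query
\[
q=\exists z.\ (\fun{boss}^2)^+(a,z)\wedge(\fun{boss}^3)^+(a,z)
\]
is also entailed, and its first witness is six steps away from $a$. With more prime exponents, this distance outgrows every polynomial in the size of the query.
\end{example}

Path queries have a long history in description logics \citep{CEO14,SMKR14,BOS15}. For linear and guarded rules, their complexity was settled by \citet{BBMT26}, in an article that extends two conference papers \citep{BT16,BBMT17}. Their upper bounds come in three layers: an algorithm for RPQs under linear rules, a search for valid proof schemes that calls this algorithm, and a translation of guarded rules into linear ones.

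\paragraph{Contributions.}
We give a simpler proof of the whole classification of \citet{BBMT26}, shown in Table~\ref{tab:main}. As in their work, rules contain no constants. The three layers are replaced by one procedure, which evaluates a CRPQ on the tree unfolding of a finite graph of sets of atoms. Each class of rules only has to supply such a graph, and the bounds are read off from its size.

The upper bounds are proved from first principles. They allow any number of head atoms, so they include the bounded-arity guarded case with arbitrary heads, which Baget et al.\ leave as a conjecture. The lower bounds hold for rules with one head atom. Three of them rest on earlier hardness results, as they do in the original proof, and we state these results in Section~\ref{sec:lower}.

\begin{table}[t]
\centering
\caption{Complexity of (C)RPQ answering. Each problem is complete for the class shown.}
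\label{tab:main}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Linear}} & \textbf{Guarded}\\
 & RPQ & CRPQ & RPQ and CRPQ\\
\hline
\textbf{Data} & \NL & \NL & \PT\\
\textbf{Combined, bounded arity} & \PT & \PS & \ET\\
\textbf{Combined, unbounded arity} & \ET & \ET & \EET\\
\hline
\end{tabular}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:eval} presents the evaluation procedure and makes no reference to rules. Sections~\ref{sec:linear} and~\ref{sec:guarded} apply it to linear and to guarded rules, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:related} explains where the ingredients come from, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Existential Rule Knowledge Bases}

A \emph{term} is a constant or a variable, and $\terms(A)$ is the set of terms in an atom or a set of atoms $A$. An \emph{instance} is a finite set of ground atoms, also called facts. We view a set of atoms as an interpretation whose elements are its terms. A \emph{homomorphism} from a set of atoms to an interpretation maps terms to elements, sends each constant to its denotation, and makes every atom true.

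A \emph{rule} $\rho$ is a sentence $\forall\mathbf{x}\mathbf{y}\,(\fun{body}(\mathbf{x},\mathbf{y})\rightarrow\exists\mathbf{z}\,\fun{head}(\mathbf{x},\mathbf{z}))$, where body and head are non-empty conjunctions of constant-free atoms. Its \emph{frontier} consists of the variables common to body and head. The rule is \emph{guarded} if some body atom, the \emph{guard}, contains all body variables. It is \emph{linear} if the body has one atom. A \emph{trigger} on a set of atoms $A$ is a pair $(\rho,\pi)$, where $\rho$ is one of the rules under consideration and $\pi$ is a homomorphism from its body to $A$.

A \emph{knowledge base} $\K=(I,\R)$ consists of an instance and a finite set of rules. A possibly infinite set of atoms is a \emph{universal model} of $\K$ if it contains $I$, satisfies $\R$, and has a homomorphism to every model of $\K$.

\subsection{Queries}

For a binary predicate $r$, we let $r^-(t,t')$ stand for $r(t',t)$. A \emph{path} from $e_0$ to $e_k$ in an interpretation is a sequence $e_0r_1e_1\cdots r_ke_k$ with $k\ge0$, where each $r_i$ is a binary predicate or its inverse and $r_i(e_{i-1},e_i)$ holds. Its \emph{label} is $r_1\cdots r_k$. A \emph{path atom} $\Lambda(t,t')$ asserts that some path from $t$ to $t'$ has its label in the regular language $\Lambda$. For upper bounds, $\Lambda$ is given by a non-deterministic finite automaton without $\varepsilon$-transitions. For lower bounds, it is given by a regular expression. Since expressions translate into automata in polynomial time, the results hold for both representations.

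A \emph{CRPQ} is a conjunction of path atoms and ordinary, or \emph{standard}, atoms, in which some variables are existentially quantified. It may contain constants. An \emph{RPQ} is a single path atom with two free variables.

\subsection{Query Answering Problem}

Given $\K$, a query $q$ and constants for its free variables, the problem is to decide whether $\K$ entails the resulting sentence. In \emph{data complexity}, $\R$ and $q$ are fixed. In \emph{combined complexity}, they belong to the input.

For the upper bounds, we substitute the constants into $q$, so that $q$ is a sentence. We delete from $I$ the facts whose predicate occurs neither in $\R$ nor in $q$. We then add facts on one fresh unary predicate, so that $I$ contains every constant of $q$ and at least one constant. These changes take logarithmic space and do not affect entailment. We write $n$ for the size of the resulting input and $w$ for its maximal arity.

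Homomorphisms preserve atoms and paths. Hence, for every universal model $U$ of $\K$, we have $\K\models q$ if and only if $U\models q$.

\section{CRPQ Evaluation over Bag Systems}\label{sec:eval}

\subsection{Bag Systems}

Our universal models are obtained by gluing copies of finitely many sets of atoms along a tree.

\begin{definition}[Bag system]
A \emph{bag system} $\Sys$ is a finite directed multigraph with a \emph{root} $B_0$ that has no incoming edge. Each vertex, called a \emph{bag}, carries a finite set of atoms, which we denote by the same letter. These atoms are ground in the root and constant-free elsewhere. Each edge $\ell$ from $B$ to $B'$, called a \emph{link}, carries an injective partial map $f_\ell$ from $\terms(B')$ to $\terms(B)$.
\end{definition}

\begin{definition}[Unfolding]
An \emph{address} is a word $u$ of links that forms a directed path from the root, possibly with repetitions. Let $B_u$ be the bag where it ends, so $B_\varepsilon=B_0$. For $t\in\terms(B_u)$, define a term $[u,t]$ by
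\[
[\varepsilon,t]=t,\qquad
[u\ell,t]=\begin{cases}[u,f_\ell(t)]&\text{if }t\in\dom(f_\ell),\\
\text{a fresh variable}&\text{otherwise.}\end{cases}
\]
The \emph{copy at $u$} is the image of $B_u$ under $t\mapsto[u,t]$. The \emph{unfolding} $U$ of $\Sys$ is the union of all copies.
\end{definition}

Addresses form a tree under the prefix order. We use two properties of the unfolding.
\begin{itemize}
\item[(U1)] Each map $t\mapsto[u,t]$ is injective.
\item[(U2)] The addresses whose copies contain a given term form a connected subtree. A term common to the copies at $u$ and $u\ell$ equals $[u\ell,t]=[u,f_\ell(t)]$ for some $t\in\dom(f_\ell)$.
\end{itemize}
The first follows by induction from the injectivity of the maps $f_\ell$. The second holds because each term is introduced at one address, and any other copy containing it inherits it from its parent.

\subsection{Shortcuts}

Fix $\Sys$ and $q$. Let $(S,\delta)$ be the states and transitions of the disjoint union of the automata in $q$, with one extra state $s_=$ that has no transitions. Write $(e,s)\leadsto(e',s')$ if some path from $e$ to $e'$ in $U$ has a label that leads from $s$ to $s'$. In particular, $(e,s_=)\leadsto(e',s_=)$ means $e=e'$.

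A \emph{point} of a bag $B$ is a triple $p=(B,t,s)$ with $t\in\terms(B)$ and $s\in S$. If the address $u$ ends in $B$, we put $[u,p]=([u,t],s)$. If $\ell$ is a link from $C$ to $B$ and $t\in\dom(f_\ell)$, we put $\ell p=(C,f_\ell(t),s)$. Thus $[v\ell,p]=[v,\ell p]$ for every address $v$ ending in $C$.

The next definition summarizes the paths that return to the copy where they started.

\begin{definition}[Shortcuts]
The relation $\Rightarrow$ is the least reflexive and transitive relation on points such that:
\begin{itemize}
\item[(S1)] $(B,t,s)\Rightarrow(B,t',s')$ whenever $r(t,t')\in B$ and $(s,r,s')\in\delta$, where $r$ may be an inverse;
\item[(S2)] $p\Rightarrow p'$ implies $\ell p\Rightarrow\ell p'$ whenever both $\ell p$ and $\ell p'$ are defined.
\end{itemize}
\end{definition}

Shortcuts relate only points of the same bag. They can be computed in time polynomial in the sizes of $\Sys$ and $q$, by adding pairs until nothing changes.

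A \emph{walk} is a sequence of pairs $(u,p)$, with $p$ a point of $B_u$, in which each step is one of the moves
\[
\text{\emph{stay}: }(u,p)\to(u,p')\text{ if }p\Rightarrow p',\qquad
\text{\emph{down}: }(u,\ell p)\to(u\ell,p),\qquad
\text{\emph{up}: }(u\ell,p)\to(u,\ell p).
\]

\begin{lemma}\label{lem:walk}
$[u,p]\leadsto[v,p']$ if and only if there is a walk from $(u,p)$ to $(v,p')$ in which no up move comes after a down move.
\end{lemma}

\begin{proof}
($\Leftarrow$) Up and down moves leave $[u,p]$ unchanged. For stay moves, an induction on the definition of $\Rightarrow$ shows that $p\Rightarrow p'$ implies $[u,p]\leadsto[u,p']$ for every address $u$ ending in the bag of $p$. In case (S2), apply the induction hypothesis at $u\ell$.

($\Rightarrow$) Take a witnessing path and a run on its label. Each edge of the path lies in some copy, where it gives a stay move by (S1). By (U1) and (U2), any two pairs that denote the same term and state are joined by up and down moves. So some walk leads from $(u,p)$ to $(v,p')$. Choose one with the fewest up and down moves. If it has an up move after a down move, then it contains a segment
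\[
(z,\ell p_1)\to(z\ell,p_1)\to\cdots\to(z\ell,p_2)\to(z,\ell p_2)
\]
whose inner moves are all stay moves. Then $p_1\Rightarrow p_2$, and so $\ell p_1\Rightarrow\ell p_2$ by (S2). One stay move can replace the segment, contradicting minimality.
\end{proof}

\subsection{An Automaton on Addresses}

A walk as in Lemma~\ref{lem:walk} climbs to a common prefix of $u$ and $v$ and then descends. If its first half is traced backwards, both halves can be checked while reading the two addresses from left to right. For a link $\ell$, let
\[
\fun{up}_\ell=\{(\ell p,p')\mid p'\Rightarrow p\},\qquad
\fun{down}_\ell=\{(\ell p,p')\mid p\Rightarrow p'\},
\]
where $p$ ranges over the points for which $\ell p$ is defined. Let $\#$ be a padding symbol, and let $\fun{up}_\#$ and $\fun{down}_\#$ be the identity on points.

\begin{definition}[Address automaton]
The automaton $\Aut$ reads pairs $(c_1,c_2)$, where each $c_i$ is a link or $\#$. Its states are the bags and the pairs of points. Its transitions are:
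\begin{itemize}
\item from $B$ to $B'$ on $(\ell,\ell)$, for each link $\ell$ from $B$ to $B'$;
\item from $B$ to $(p_1,p_2)$ without reading, for all points $p_1\Rightarrow p_2$ of $B$;
\item from $(p_1,p_2)$ to $(p_1',p_2')$ on $(c_1,c_2)$, if $(p_1,p_1')\in\fun{up}_{c_1}$ and $(p_2,p_2')\in\fun{down}_{c_2}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:aut}
Let $u,v$ be addresses, padded on the right with $\#$ to any common length, and let $p,p'$ be points of $B_u,B_v$, respectively. Then $[u,p]\leadsto[v,p']$ if and only if $\Aut$ can go from $B_0$ to $(p,p')$ while reading the two words in parallel.
\end{lemma}

\begin{proof}
Such a run reads a common prefix $z$ of $u$ and $v$, switches to points $p_1\Rightarrow p_2$ of $B_z$, and reads the two remainders. Taken backwards, its first components give a walk of stay and up moves from $(u,p)$ to $(z,p_1)$. Its second components give a walk of down and stay moves from $(z,p_2)$ to $(v,p')$. Joined by the stay move at $z$, these form a walk as in Lemma~\ref{lem:walk}.

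Conversely, take a walk as in Lemma~\ref{lem:walk}. Since $\Rightarrow$ is reflexive and transitive, we may assume that it begins and ends with a stay move, and that stay moves alternate with the other moves. It then arises from a run in the way just described, with $z$ the shortest address that it visits.
\end{proof}

\begin{example}[Running Example, continued]
Take the root $B_0=\{\fun{emp}(a)\}$ and one further bag $H=\{\fun{boss}(x,y),\fun{emp}(y)\}$. Add a link $\ell_0$ from $B_0$ to $H$ with $x\mapsto a$, and a link $\ell_1$ from $H$ to itself with $x\mapsto y$. The unfolding is the infinite chain of bosses of $a$. For the transitions $(s_0,\fun{boss},s_1)$ and $(s_1,\fun{boss}^-,s_2)$, we get $(H,x,s_0)\Rightarrow(H,x,s_2)$, and then $(B_0,a,s_0)\Rightarrow(B_0,a,s_2)$ by (S2). The query $q$ of Example~\ref{ex:run} has the witness $[\ell_0\ell_1^5,y]$. The procedure below guesses this address one letter at a time, without storing it.
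\end{example}

\subsection{Complexity Analysis}

Let $N$ be the total size of $\Sys$ and $q$. Let $m$ be the number of atoms in $q$ plus the total number of their argument positions. Thus $m=3$ for an RPQ, however large its automaton is.

\begin{proposition}\label{prop:eval}
Given $\Sys$ and $q$, one can decide whether $U\models q$
\begin{itemize}
\item[(a)] non-deterministically in work space $O(m\log N)$, given a subroutine that confirms that a pair of points belongs to $\Rightarrow$;
\item[(b)] deterministically in time $N^{O(m)}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) First guess:
\begin{itemize}
\item for each term $x$ of $q$, a bag $B^x$ and a term $t^x$ of it, with $B^x=B_0$ and $t^x=x$ if $x$ is a constant;
\item for each standard atom $\alpha=r(x_1,\dots,x_k)$ of $q$, a bag $B^\alpha$ and an atom $r(t^\alpha_1,\dots,t^\alpha_k)$ of it;
\item for each path atom, a final state of its automaton.
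\end{itemize}
By the definition of $U$, we have $U\models q$ if and only if, for some guess, there are addresses $u^x$ ending in $B^x$ and $u^\alpha$ ending in $B^\alpha$ that satisfy the conditions
\begin{align*}
([u^x,t^x],s_0)&\leadsto([u^y,t^y],s_f)&&\text{for each path atom }\Lambda(x,y),\\
([u^\alpha,t^\alpha_j],s_=)&\leadsto([u^{x_j},t^{x_j}],s_=)&&\text{for each }\alpha=r(x_1,\dots,x_k)\text{ and each }j\le k.
\end{align*}
Here $s_0$ is the initial state and $s_f$ the guessed final state of the path atom. There are at most $m$ addresses and at most $m$ conditions.

Now spell out all the addresses in parallel. For each address, store only the bag reached so far and whether the address has ended. For each condition, store a state of $\Aut$. All these bags and states are initially $B_0$. In each round, guess for every address either a link leaving its current bag or $\#$, where only $\#$ may follow $\#$. Then advance the state of each condition on the letters of its two addresses. Transitions that read nothing may be taken at any time. Accept when every address is at its guessed bag and every state is the pair of points prescribed by its condition.

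The procedure is correct by Lemma~\ref{lem:aut}. It stores $O(m)$ objects, each drawn from a set of size polynomial in $N$.

(b) Compute $\Rightarrow$, and search the graph of the $N^{O(m)}$ configurations of this procedure.
\end{proof}

\section{(C)RPQ Answering under Linear Rules: Upper Bound}\label{sec:linear}

It remains to find bag systems that unfold into universal models. Their links will be triggers. We begin with a criterion that serves for both classes of rules.

Fix an order on variables, and let $\tau=(\rho,\pi)$ be a trigger on a set $B$. Let $\sigma$ fix the existential variables of $\rho$ and send each frontier variable to the first frontier variable with the same image under $\pi$. Define
\[
H_\tau=\sigma(\fun{head}(\rho)),\qquad
f_\tau=\text{the restriction of $\pi$ to the frontier variables occurring in }H_\tau.
\]
Then $f_\tau$ is injective, and $f_\tau\circ\sigma=\pi$ on the frontier. We also have:
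\begin{itemize}
\item[(E)] If $h$ is a homomorphism from $B$ to a model $M$ of $\R$, then $h\circ f_\tau$ extends to a homomorphism from $H_\tau$ to $M$.
\end{itemize}
Indeed, $h\circ\pi$ satisfies the body of $\rho$, so $M$ provides values for the existential variables.

\begin{lemma}\label{lem:univ}
Let $\Sys$ be a bag system whose root contains $I$ and holds in every model of $\K$. Its unfolding $U$ is a universal model of $\K$ provided that:
\begin{enumerate}
\item for each link $\ell$ from $B$ to $B'$ and each homomorphism $h$ from $B$ to a model $M$ of $\R$, the map $h\circ f_\ell$ extends to a homomorphism from $B'$ to $M$;
\item for each trigger $\tau$ on a bag $B$, some link with map $f_\tau$ leads from $B$ to a bag containing $H_\tau$;
\item each homomorphic image of a rule body in $U$ lies within a single copy.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be a model of $\K$. Starting at the root and using Condition~1, choose homomorphisms $h_u$ from $B_u$ to $M$ such that $h_{u\ell}$ extends $h_u\circ f_\ell$. Inherited terms keep their values, so $[u,t]\mapsto h_u(t)$ is a well-defined homomorphism from $U$ to $M$.

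Clearly $I\subseteq U$. By Condition~3 and (U1), any homomorphism from the body of a rule $\rho$ to $U$ has the form $x\mapsto[u,\pi(x)]$ for a trigger $\tau=(\rho,\pi)$ on some $B_u$. Let $\ell$ be the link given by Condition~2. Then $x\mapsto[u\ell,\sigma(x)]$ maps the head into $U$. It agrees with the given homomorphism on the frontier, since $f_\tau\circ\sigma=\pi$ there. So $U$ satisfies $\rho$.
\end{proof}

For linear $\R$, define a bag system $\Sys_{\mathrm{lin}}$ as follows. The root is $I$. For each rule and each partition of its frontier, there is a bag consisting of the head, with every frontier variable replaced by the first one in its class. For each trigger $\tau$ on a bag $B$, there is a link with map $f_\tau$ from $B$ to the bag $H_\tau$.

\begin{proposition}\label{prop:lin}
The system $\Sys_{\mathrm{lin}}$ unfolds into a universal model of $\K$, and it can be built in time polynomial in $n$ and $w^w$.
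\end{proposition}

\begin{proof}
In Lemma~\ref{lem:univ}, Condition~1 is (E), Condition~2 holds by construction, and Condition~3 holds because bodies have one atom. A frontier has at most $w$ variables, so there are at most $nw^w$ bags besides the root. A trigger on a bag is determined by a rule and an atom of the bag.
\end{proof}

\begin{theorem}\label{thm:lin}
Under linear rules with arbitrary heads, CRPQ answering is in \ET\ in combined complexity and in \NL\ in data complexity. With bounded arity, the combined complexity is in \PS\ for CRPQs and in \PT\ for RPQs.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:eval} to $\Sys_{\mathrm{lin}}$. In general, $N$ is at most exponential in $n$, and so is $N^{O(m)}$. With bounded arity, $N$ is polynomial, and part~(b) gives \PT\ for RPQs. For CRPQs, we can then store the system and its shortcuts, so part~(a) and Savitch's theorem give \PS.

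Now fix $\R$ and $q$. The non-root bags and the links between them do not depend on $I$. Neither do their shortcuts, because (S2) only passes information from the target of a link to its source, and no link enters the root. These shortcuts therefore form a fixed table. The links leaving the root correspond to pairs of a rule and a matching fact, so the system is computable in logarithmic space. The shortcuts of the root are the reflexive and transitive closure of the pairs supplied by (S1) and (S2). Each such pair can be recognized in logarithmic space from $I$ and the table. Hence a shortcut can be confirmed by guessing a chain of pairs one at a time, and part~(a) runs in \NL.
\end{proof}

\section{(C)RPQ Answering under Guarded Rules: Upper Bound}\label{sec:guarded}

With guarded rules, the atoms matching a body could lie in different copies. To obtain Condition~3 of Lemma~\ref{lem:univ}, we make adjacent bags agree on the terms they share. A child will inherit the atoms on these terms, and it will hand back any further atoms that it derives on them.

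Call \emph{seeds} the instance $I$ and all sets of atoms built from the predicates of $\K$ and the variables of $\R$. For a trigger $\tau$ on a set $B$, define the seed
\[
\nxt(B,\tau)=H_\tau\cup\{\beta\mid\terms(\beta)\subseteq\dom(f_\tau)\text{ and }f_\tau(\beta)\in B\}.
\]
Property (E) remains true with $\nxt(B,\tau)$ in place of $H_\tau$, since $h\circ f_\tau$ already satisfies the added atoms.

We compute a set $\overline{A}$ for every seed $A$. Initially $\overline{A}=A$. We then repeat the following step until it can add nothing new.
\begin{quote}
Choose a seed $A$ and a trigger $\tau$ on $\overline{A}$, and let $A'=\nxt(\overline{A},\tau)$. Choose $\beta\in\overline{A'}$ with $\terms(\beta)\subseteq\dom(f_\tau)$, and add $f_\tau(\beta)$ to $\overline{A}$.
\end{quote}
No set ever gains a term, so the process terminates.

The bag system $\Sys_{\mathrm{g}}$ has one bag for each seed $A$, carrying the final set $\overline{A}$. Its root is the bag of $I$. For each trigger $\tau$ on $\overline{A}$, a link with map $f_\tau$ leads from the bag of $A$ to the bag of $\nxt(\overline{A},\tau)$. The latter seed has no constants, so no link enters the root.

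\begin{proposition}\label{prop:guard}
If $\R$ is guarded, then $\Sys_{\mathrm{g}}$ unfolds into a universal model of $\K$.
\end{proposition}

\begin{proof}
The computation maintains the following invariant: every homomorphism $h$ from a seed $A$ to a model $M$ of $\R$ is also a homomorphism from $\overline{A}$. To see this, consider a step that adds $f_\tau(\beta)$ to $\overline{A}$. Before the step, $h$ is a homomorphism from $\overline{A}$. By (E), the map $h\circ f_\tau$ extends to a homomorphism from $A'$, which by the invariant is one from $\overline{A'}$. So $h(f_\tau(\beta))$ holds in $M$, as required.

We now apply Lemma~\ref{lem:univ}. By the invariant, the root holds in every model of $\K$. Condition~1 follows from (E) and the invariant, and Condition~2 holds by construction.

For Condition~3, let $\ell$ be a link from $B$ to $B'$, and let $\beta$ be an atom with all its terms in $\dom(f_\ell)$. Then
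\begin{equation}\label{eq:agree}
\beta\in B'\quad\text{if and only if}\quad f_\ell(\beta)\in B.
\end{equation}
The `if' direction follows from the definition of $\nxt$, and the `only if' direction holds because the computation has stopped. By (U1) and (U2), this means that two adjacent copies have the same atoms on their common terms.

Take an image of a rule body in $U$, and let the copy at $u$ contain the image of the guard. Let $\gamma$ be the image of another body atom, lying in the copy at $v$. All terms of $\gamma$ occur in both copies. By (U2), they occur in every copy on the tree path from $v$ to $u$. Applying \eqref{eq:agree} along this path shows that $\gamma$ lies in the copy at $u$.
\end{proof}

\begin{theorem}\label{thm:guard}
Under guarded rules with arbitrary heads, CRPQ answering is in \EET\ in combined complexity, in \ET\ in combined complexity with bounded arity, and in \PT\ in data complexity.
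\end{theorem}

\begin{proof}
Put $\kappa=n^{w+1}$. The predicates of $\K$ give at most $\kappa$ atoms over the variables of $\R$, and at most $\kappa$ over the constants of $I$. So each $\overline{A}$ has at most $\kappa$ atoms, and the number $\nu$ of seeds is at most $2^\kappa+1$. A trigger is determined by its rule and the image of the guard, so each $\overline{A}$ has at most $n\kappa$ triggers. The computation adds at most $\nu\kappa$ atoms. Hence $\Sys_{\mathrm{g}}$ is built in time polynomial in $\nu$ and $\kappa$.

This time is doubly exponential in general and exponential when $w$ is bounded. In both cases, $N^{O(m)}$ obeys a bound of the same kind, since $m=O(n)$. When $\R$ and $q$ are fixed, $\nu$ and $m$ are bounded by constants and $\kappa$ is polynomial. Proposition~\ref{prop:eval}(b) now gives all three bounds.
\end{proof}

\section{(C)RPQ Answering: Lower Bounds}\label{sec:lower}

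All rules in this section can be taken to have one head atom. Lower bounds for RPQs also apply to CRPQs.

\subsection{Linear Rules}

We use the idea of \citet[Section~4]{BBMT26} that paths in parallel express disjunction and paths in series express conjunction. A two-element countermodel shortens the correctness proof.

An \emph{AND/OR graph} has finitely many nodes, each of which is accepting, rejecting, existential or universal. A node $K$ of one of the last two kinds has successors $K_1$ and $K_2$. The \emph{winning} nodes form the least set that contains the accepting nodes, the existential nodes with a winning successor, and the universal nodes whose successors are both winning. Deciding whether a node is winning is \PT-hard. For the configuration graph of a polynomial-space alternating Turing machine, given by the machine and its input, it is \ET-hard \citep{CKS81}.

Treat each node $K$ as a binary predicate, let $r$ be one more binary predicate, and take the rules
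\begin{align*}
K(x,y)&\rightarrow r(x,y)&&\text{for accepting }K,\\
K(x,y)&\rightarrow K_i(x,y)\quad(i=1,2)&&\text{for existential }K,\\
K(x,y)&\rightarrow\exists z.\ K_1(x,z)\wedge K_2(z,y)&&\text{for universal }K.
\end{align*}

\begin{lemma}\label{lem:andor}
Let $a$ and $b$ be distinct constants. A node $L$ is winning if and only if these rules and the fact $L(a,b)$ entail $r^*(a,b)$.
\end{lemma}

\begin{proof}
($\Rightarrow$) By induction on the winning nodes $K$, every model of the rules has an $r$-path from $d$ to $e$ whenever $K(d,e)$ holds.

($\Leftarrow$) Suppose that $L$ is not winning. On the domain $\{a,b\}$, let $r$ and all winning nodes hold on every pair except $(a,b)$, and let the other nodes hold on every pair. Then $L(a,b)$ holds and $r^*(a,b)$ fails. It remains to check the rules. For $(x,y)\ne(a,b)$, every head holds, taking $z=x$. If $K(a,b)$ holds, then $K$ is not winning, and in particular not accepting. If $K$ is existential, neither successor is winning, so both heads hold. If $K$ is universal, some successor is not winning. Take $z=b$ if $K_1$ is not winning, and $z=a$ otherwise.
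\end{proof}

\begin{proposition}\label{prop:lowlin}
Under linear rules, answering the RPQ $r^*(x,y)$ is \NL-hard in data complexity, \PT-hard in combined complexity with bounded arity, and \ET-hard in combined complexity. CRPQ answering is \PS-hard in combined complexity with bounded arity.
\end{proposition}

\begin{proof}
Without rules, the query expresses directed reachability, which gives the first bound. The second follows from Lemma~\ref{lem:andor}.

For the third, take an alternating machine with tape alphabet $\{0,1\}$, whose head is confined to polynomially many cells $1,\dots,k$, and which has two moves in each non-halting configuration. If the configuration $K$ has state $s$, head position $j$ and tape $e_1\cdots e_k$, write $K(x,y)$ as
\[
c_{s,j}(0,1,e_1,\dots,e_k,x,y).
\]
In the rules for $K$, replace $0$ and $1$ by variables $z_0$ and $z_1$ in the first two positions and in cell $j$. Replace the content of every other cell $i$ by a variable $x_i$. The resulting rules are constant-free and depend only on $s$, $j$ and $e_j$, so there are polynomially many. On atoms that encode configurations, they act exactly as the original rules do. The proof of Lemma~\ref{lem:andor} therefore applies, once we add the elements $0$ and $1$ to the countermodel and make false all $c_{s,j}$-atoms other than the encoded ones.

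In both reductions, the rule for a universal node can be split into three linear rules with one head atom. The first derives an atom on a fresh predicate containing all head variables, and the other two project it onto the original head atoms. For the second bound, the fresh predicate has arity three.

The last claim is a result of \citet{BOS15}: CRPQ answering over DL-Lite$_{\mathcal R}$ knowledge bases is \PS-hard in combined complexity. The positive axioms of that logic are linear rules of arity at most two with one head atom. Its negative axioms only affect consistency, which can be tested in polynomial time.
\end{proof}

\subsection{Guarded Rules}

Here we use two published results.
\begin{itemize}
\item[(H1)] Subsumption between concept names with respect to an $\mathcal{ELI}$ ontology is \ET-hard \citep{BBL08}. By the standard translation of this logic, deciding $(\{A(a)\},\R)\models B(a)$ is therefore \ET-hard for constant-free guarded rules with one head atom and arity at most two.
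\item[(H2)] Entailment of a Boolean query with one standard atom is \EET-hard under guarded rules with one head atom, where rules may contain constants \citep[Theorem~6.2]{CGK13}.
\end{itemize}

\begin{proposition}\label{prop:lowguard}
Under guarded rules, RPQ answering is \PT-hard in data complexity, \ET-hard in combined complexity with bounded arity, and \EET-hard in combined complexity.
\end{proposition}

\begin{proof}
In each case we ask whether $r(a,a)$ is entailed, for a fresh predicate $r$.

For data complexity, treat the nodes of an AND/OR graph as constants. Take the facts $\fun{win}(K)$ for accepting nodes, $g(K,K_1,K_2)$ for universal nodes, and $g(K,K_i,K_i)$ with $i=1,2$ for existential nodes. The fixed rules $g(x,y,z)\wedge\fun{win}(y)\wedge\fun{win}(z)\rightarrow\fun{win}(x)$ and $\fun{win}(x)\rightarrow r(x,x)$ derive $r(a,a)$ exactly when the node $a$ is winning.

For bounded arity, add the rule $B(x)\rightarrow r(x,x)$ to an input of (H1).

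For unbounded arity, take an input of (H2). Let $\mathbf{c}$ list the constants of its rules and query, together with a fresh constant $a$, and let $\mathbf{z}$ list a fresh variable $z_c$ for each $c$ in $\mathbf{c}$. Append $\mathbf{c}$ to every fact. In the rules and the query, replace each $c$ by $z_c$ and append $\mathbf{z}$ to every atom. The rules are now constant-free and still guarded. Every derived atom carries $\mathbf{c}$ in the new positions, so derivations in the two knowledge bases correspond step by step. Finally, add the rule $\gamma\rightarrow r(z_a,z_a)$, where $\gamma$ is the modified query atom.
\end{proof}

Theorems~\ref{thm:lin} and~\ref{thm:guard} and Propositions~\ref{prop:lowlin} and~\ref{prop:lowguard} together give the classification.

\begin{theorem}
RPQ and CRPQ answering under constant-free linear or guarded existential rules are complete for the classes in Table~\ref{tab:main}. This holds both for rules with one head atom and for rules with arbitrary heads.
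\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{BBMT26}, to whom the classification is due. Our shortcuts play the role of their loop table, which extends a computation of \citet{BOS15}, and the bags of $\Sys_{\mathrm{lin}}$ correspond to their atom types. The proofs differ mainly in two places.

The first is the treatment of conjunction. Baget et al.\ extract from a match a small forest of atoms, closed under deepest common ancestors and annotated with automaton transitions. They validate this forest by guessing derivations between its nodes, maintaining three sets of transitions along the way, and they bound the derivations by a pumping argument. In Proposition~\ref{prop:eval}, each condition concerns two addresses and finds its own turning point. The conditions are coordinated only by reading the same words, so no forest has to be extracted or validated.

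The second is the treatment of guards. Baget et al.\ translate guarded rules into linear ones with the help of an entailment oracle. They justify the translation through locally complete derivations, and then analyze their linear algorithm again on its output. Here a fixpoint produces the bags directly, its correctness rests on one invariant and the equivalence \eqref{eq:agree}, and the bound $N^{O(m)}$ applies unchanged.

The tools of Section~\ref{sec:eval} are classical in automata theory. Walks are runs of a pushdown system whose stack is the address. Saturating a system so that all pops precede all pushes goes back to \citet{Benois69} and \citet{Caucal92}; see also \citet{BEM97} and the survey by \citet{CH14}. Recognizing a reachability relation by an automaton that reads its arguments in parallel is the method of \citet{DT90} for ground rewriting. Evaluating a query by a product of such automata is the basic technique for automatic structures \citep{KN95,BG00}. Our contribution is to apply these tools to universal models so that they yield every upper bound in Table~\ref{tab:main}. Other kinds of automata have been used for path queries in description logics, notably tree automata by \citet{CEO14} and pushdown automata by \citet{SMKR14}.

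Describing the consequences of guarded rules by finitely many local types is also an established idea. It underlies the clouds of \citet{CGK13} and the linearizations of \citet{GMP23} and \citet{AB26}, the last of which also uses a saturation step. Section~\ref{sec:guarded} is a compact version of this idea. In Section~\ref{sec:lower}, the encoding of a configuration by one atom comes from \citet{GP03}, by way of Baget et al.

\section{Conclusion}\label{sec:conclusion}

The upper bounds for path queries under constant-free linear and guarded rules all follow from one test on word automata, applied to two constructions of bag systems. Neither construction needs to split rule heads, which is why the bounded-arity results extend to arbitrary heads.

The test applies to any class of rules for which one can compute a bag system that unfolds into a universal model. Frontier-guarded rules, whose complexity \citet{BBMT26} leave open, are a natural candidate. Our construction does not cover them, because the image of a rule body need no longer lie in a single copy.

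\end{document}
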